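# The Price of Likelihood-Free Sampling in Active Testing and Active Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active sampling rules are usually designed for Gaussian noise and then used when only the means of the observations are known. We determine what this costs at a fixed confidence level. Every Gaussian policy for testing $J$ hypotheses with bounded means can be converted into a policy that is correct under all sub-Gaussian noise and uses $O(\sqrt{\log\log J})$ times as many samples. The factor does not depend on the number of actions, the gaps between the means, or the confidence. We prove that it is necessary, so Gaussian noise is not the hardest sub-Gaussian noise for adaptive experiments, even up to constants. The conversion applies to general moment conditions, down to finite variance, and extends to active regression without smoothness assumptions. For testing with a fixed budget and error at most $1/\log J$, we obtain the worst-case price of every such condition up to universal constants.

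## 1 Introduction

An active learner chooses each measurement in the light of earlier ones, and the best choice depends on the noise. It is common to derive a sampling rule for Gaussian noise and then argue that it survives when the noise is only sub-Gaussian. Mukherjee, Tripathy and Nowak (2022) do this for the rule of Chernoff (1959). They replace likelihoods by squared errors and prove a bound for bounded observations whose leading term, as the error probability $\delta$ tends to zero, has the Gaussian order. They also show that at a fixed $\delta$ other terms can dominate, and Chernoff's rule can be far from the best.

At fixed $\delta$ the best Gaussian policy has no known simple form, so it cannot be made likelihood-free by inspection. We ask how many more samples the best likelihood-free policy needs.

The learner has $n$ actions and knows a table of means $\mu_i(\theta)\in[-1,1]$, for $i\in[n]$ and $\theta\in\Theta$. Each use of action $i$ returns an independent draw from a law $\nu_i$ with mean $\mu_i(\theta^*)$, where $\theta^*$ is unknown. A *Gaussian policy* may assume $\nu_i=N(\mu_i(\theta^*),1)$. A *likelihood-free policy* knows only a tail condition on the $\nu_i$.

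**In Active Testing,** $|\Theta|=J$ and the learner must name $\theta^*$.

**In Active Regression,** $\Theta$ is a metric space and the learner must return a point close to $\theta^*$.

We write the tail condition as $\mathbb E\,\psi(|Y-\mathbb EY|)\le1$. The answer is expressed through the number $A_\psi(R)$ that solves $\psi(A)/A=R$. Our contributions are as follows.

- We convert any Gaussian testing policy into a likelihood-free policy with the same confidence. Under every hypothesis, the expected sample size grows by a factor $O(A_\psi(\log J))$ (Theorem 1).
- We construct tables on which every policy loses a factor $\Omega(A_\psi(\log J/\log\log J))$, even if it is told the noise law under each hypothesis (Theorem 2). For sub-Gaussian and sub-exponential noise the bounds match.
- We extend the conversion to active regression with a fixed budget (Theorem 3). For testing with a fixed budget, this gives the price $\Theta(A_\psi(R))$ for every $\psi$, where $R=1+\log J/\log(1/\delta)$.

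| Noise | $\psi(x)$ | Price at fixed confidence | Price at fixed budget |
|---|---|---|---|
| Sub-Gaussian | $x^2e^{x^2-1}$ | $\Theta(\sqrt{\log\log J})$ | $\Theta(\sqrt{\log(eR)})$ |
| Sub-exponential | $x^2e^{x-1}$ | $\Theta(\log\log J)$ | $\Theta(\log(eR))$ |
| Moment $p\ge2$ | $x^p$ | $(\log J)^{1/(p-1)}$, within $(\log\log J)^{1/(p-1)}$ | $\Theta(R^{1/(p-1)})$ |

*Table 1. Worst-case ratio of likelihood-free to Gaussian sample complexity. The third column holds for $\exp(-J^{1/5})\le\delta\le1/8$, and the fourth for $\delta\le\min\{1/8,1/\log J\}$.*

### 1.1 Related Work

Chernoff (1959), Naghshvar and Javidi (2013) and Nitinawarat et al. (2013) assume known likelihoods. Gan et al. (2021) give approximation guarantees for Gaussian and Bernoulli observations. For particular problems, such as mean estimation (Catoni, 2012) and multi-armed bandits (Bubeck et al., 2013), finite variance is enough to recover Gaussian rates. Gaussian limits of adaptive experiments are also known when the number of actions is fixed and the signal vanishes (Kuang and Wager, 2024). These results do not compare noise models uniformly over tables.

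We know of two earlier ways to make a uniform comparison. One clips each observation and rounds it randomly to a bit, as Agrawal and Goyal (2012) round bounded rewards. The clipping bias must be negligible over the whole run, so the loss grows with the horizon and is unbounded for fixed $J$. The other passes through the decision-estimation coefficient, whose general upper and lower bounds differ by a factor $\log J$ (Foster et al., 2023; Chen et al., 2024). For sub-Gaussian noise we reduce this factor to $\sqrt{\log\log J}$ and show that no further reduction is possible.

Our proofs borrow several ideas. We use the Bernoulli factory of Nacu and Peres (2005) and the Poisson thinning of Beskos et al. (2006). That multiplying a probability by $A$ takes only $O(A)$ tosses is due to Huber (2016). Our steering step is a form of approachability (Blackwell, 1956) or defensive forecasting (Vovk et al., 2005), with an influence function in the manner of Catoni (2012).

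The lower bound adapts the approximate index function of Ben-David and Blais (2020), on which many weak queries beat a few exact ones. We turn it into an identification problem and vary the observation law while keeping the means fixed.

## 2 Active Testing

A policy chooses actions sequentially, may use a random seed, stops after $\tau$ samples and returns $\hat\theta$. It is $\delta$-PAC for a class of environments if, in each of them, it stops almost surely and $\mathbb P(\hat\theta\ne\theta^*)\le\delta$. We assume $J\ge2$ and that distinct hypotheses have distinct mean vectors. Logarithms are natural unless marked, and $c,C$ denote positive universal constants.

**Assumption 1.** The function $\psi:[0,\infty)\to[0,\infty)$ is continuous, $\psi(1)=1$, and $\psi(x)/x^2$ is nondecreasing. In a *$\psi$-environment for $\theta^*$*, an observation $Y\sim\nu_i$ has mean $\mu_i(\theta^*)$ and satisfies $\mathbb E\,\psi(|Y-\mu_i(\theta^*)|)\le1$.

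**Definition 1.** For $R\ge1$, let $A_\psi(R)$ be the unique $A\ge1$ with $\psi(A)/A=R$.

Assumption 1 gives
$$A_\psi(aR)\le aA_\psi(R)\quad(a\ge1),\qquad A_\psi(R)\le R.\tag{1}$$

**Coins.** A *coin with bias $m$* is a $\pm1$ variable with mean $m$. A *coin policy* is a policy for the model in which action $i$ returns a coin with bias $\mu_i(\theta)/12$. We write $\mathbb P^0_\theta$ for probability in this model. Every Gaussian policy can be run exactly as a coin policy at a constant factor in cost (Lemma 2).

To make coins from real observations, fix $A\ge1$ and let $\bar Y$ be $Y$ clipped to $[-2A,2A]$. Put
$$\beta=A/\psi(A)\le1,\qquad b_i=\mathbb E_{\nu_i}[Y-\bar Y].$$
The clipping bias $b_i$ is unknown, but $|b_i|\le\beta$. For any chosen $u\in[-1,1]$, $O(A)$ samples on average yield a coin with bias $(\mu_i(\theta^*)-b_i+u)/12$ (Lemma 3).

We will take $\beta$ of order $1/\log J$. The bias may then be much larger than all the gaps in the table, and the simulated run need not resemble an ideal run. However, only a few events matter, such as making an error under each hypothesis. We choose the shifts $u$ to protect those events.

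**Steered Sampling.** Let $\pi_0$ be a coin policy that makes $H$ tosses $B_1,\dots,B_H$, with dummy tosses added if it stops early. Fix pairs $(\theta_k,E_k)$, $k\in[K]$, where $E_k$ is an event determined by the seed and the tosses. Define
$$V_s(k)=\mathbb P^0_{\theta_k}(E_k\mid\text{seed},B_1,\dots,B_s).$$
Let $I_s$ be the action that $\pi_0$ requests at step $s$. Every function of a coin is affine, and $V_s(k)$ is a martingale under $\mathbb P^0_{\theta_k}$. Therefore
$$V_s(k)=V_{s-1}(k)\Big(1+g_s(k)\big(B_s-\mu_{I_s}(\theta_k)/12\big)\Big),\tag{2}$$
where $g_s(k)$ is determined by the seed and $B_1,\dots,B_{s-1}$. We set $g_s(k)=0$ if $V_{s-1}(k)=0$. Let $\phi(x)=x+\sqrt{1+x^2}$.

> **Algorithm 1: Steered Sampling**
>
> **Input:** $\pi_0$, the pairs $(\theta_k,E_k)$, and $A\ge1$.
>
> Set $\lambda=1/(24\beta)$ and $W_0(k)=1$. Draw the seed of $\pi_0$. For $s=1,\dots,H$:
>
> 1. Get $I_s$ from $\pi_0$. Compute $g_s(k)$ and $Z_s(k)=1+\frac52\lambda^2\beta g_s(k)^2$.
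> 2. Set $u_s=-\beta$ if $\sum_kW_{s-1}(k)g_s(k)/Z_s(k)>0$, and $u_s=\beta$ otherwise.
> 3. From fresh samples of $I_s$, make a coin $B_s$ with bias $(\mu_{I_s}(\theta^*)-b_{I_s}+u_s)/12$. Give it to $\pi_0$.
> 4. Let $\hat b_s$ be the average of $Y-\bar Y$ over $\lceil A\rceil$ further samples of $I_s$.
> 5. Set $W_s(k)=W_{s-1}(k)\,\phi\big(\lambda g_s(k)(u_s-\hat b_s)\big)/Z_s(k)$.
>
> **Return** the output of $\pi_0$.

**Proposition 1 (Steering).** *Run Algorithm 1 in any $\psi$-environment for $\theta^*$. If $\max_i|\mu_i(\theta^*)-\mu_i(\theta_k)|\le\zeta$, then*
$$\mathbb P(E_k)\le K^{\beta/2}\,e^{H\zeta^2/180}\,\mathbb P^0_{\theta_k}(E_k)^{1/4}.$$

*Proof (sketch).* The weight $W_s(k)$ records how much the residual bias has favored $E_k$. The sign of $u_s$ makes the total weight a supermartingale. For $\zeta=0$, the product $\sqrt{V_s(k)}\,W_s(k)^{-\beta}$ is also a supermartingale, because the terms linear in the bias cancel. Hölder's inequality combines these facts. The full proof is in Appendix A.3.

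When $\zeta=0$, the horizon $H$ does not appear in the bound. This is why the next result is independent of the gaps.

**Theorem 1 (Likelihood-Free Sample Complexity).** *Let $\delta\le1/8$. Let $\pi$ be any $\delta$-PAC Gaussian policy, with $T(\theta)=\mathbb E_\theta[\tau]<\infty$ for all $\theta$. There is a policy that is $\delta$-PAC for all $\psi$-environments and that, in every $\psi$-environment for $\theta^*$, satisfies*
$$\mathbb E[\tau]\le C\,A_\psi(\log_2(2J))\,T(\theta^*).$$

The proof applies Proposition 1 to majority votes over truncated runs of $\pi$. It is in Appendix A.4.

**Example 1 (More information, less use).** The following comparison motivates the lower bound. Suppose an action has mean $\gamma\xi$, where $\xi=\pm1$ is unknown and $\gamma$ is small. Under Gaussian noise, the sign of one sample has correlation of order $\gamma$ with $\xi$.

Now let the observation be $0$ except with a small probability $q$, when it is $\pm A/2$. One sample carries information of order $\gamma^2/(qA^2)$, which can be much more than before. Yet the best guess of $\xi$ has correlation only $2\gamma/A$. If the learner's next useful action is indexed by a long string of such guesses, it needs about $A$ times as many samples to find that action.

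**Theorem 2 (Lower Bound).** *There is a universal $L_0$ with the following property. Let $L\ge L_0$ and $N\in[L^3,2^{L/4}]$ be integers. Let $\delta\le1/8$ satisfy $R:=L/\log(L/\delta)\ge1$. For every $\psi$ there is a table with $2^L$ hypotheses and $N+2^NL+2^L$ actions such that:*

*(a) Some $\delta$-PAC Gaussian policy always stops within $3N$ samples.*

*(b) For every $\delta'\in[e^{-N},1/8]$, some $\delta'$-PAC Gaussian policy has $\max_\theta\mathbb E_\theta[\tau]\le CN$.*

*(c) There are $\psi$-environments, one for each hypothesis, such that every policy that is $1/8$-PAC for them has $\max_\theta\mathbb E_\theta[\tau]\ge2^{-17}A_\psi(R)N$.*

*Proof (sketch).* Each hypothesis has a codeword in $\{\pm1\}^N$, whose coordinates can be probed weakly. Other actions reveal the hypothesis quickly, but only when supplied with a key $a\in\{\pm1\}^N$ that correlates with its codeword. The signs of $N$ Gaussian probes form such a key. Under the noise of Example 1, $cAN$ probes neither produce a key nor identify the hypothesis directly. The full proof is in Appendix A.5.

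Let $T_G(\mu,\delta)$ and $T_\psi(\mu,\delta)$ be the infima of the worst-case expected sample size over $\delta$-PAC policies, for Gaussian environments and for $\psi$-environments respectively. Let $\Gamma_\psi(J,\delta)$ be the supremum of $T_\psi/T_G$ over tables with at most $J$ hypotheses.

**Corollary 1 (Price at Fixed Confidence).** *For $J\ge16$ and $\exp(-J^{1/5})\le\delta\le1/8$,*
$$c\,A_\psi\Big(\frac{\log J}{\log\log J}\Big)\le\Gamma_\psi(J,\delta)\le C\,A_\psi(\log J).$$
*For the class of $1$-sub-Gaussian laws, defined by $\mathbb Ee^{z(Y-\mathbb EY)}\le e^{z^2/2}$ for all real $z$, the price is $\Theta(\sqrt{\log\log J})$.*

Two $1$-sub-Gaussian laws whose means differ by $\Delta$ have KL divergence at least $\Delta^2/2$. Thus every divergence in the hard sub-Gaussian instance, and hence Chernoff's max–min value, is at least its Gaussian counterpart. The instance still needs more samples by an unbounded factor, even when $\delta$ is as small as $\exp(-J^{1/5})$.

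## 3 Active Regression

Now let $(\Theta,\rho)$ be a metric space. A policy is *$(r,\delta)$-accurate* if $\mathbb P(\rho(\hat\theta,\theta^*)>r)\le\delta$ in every environment under consideration. It has *budget* $N$ if it never takes more than $N$ samples. Points $\theta_1,\dots,\theta_J$ form an *$(r,\zeta)$-net* if each $\theta\in\Theta$ has an index $k$ with
$$\rho(\theta,\theta_k)\le r,\qquad\max_i|\mu_i(\theta)-\mu_i(\theta_k)|\le\zeta.$$

**Theorem 3 (Likelihood-Free Regression).** *There is a universal $c_1>0$ with the following property. Suppose an $(r,\delta)$-accurate Gaussian policy has budget $N\ge1$, where $r\ge0$ and $\delta\le1/8$. Suppose $\Theta$ has an $(r,c_1/\sqrt N)$-net of size $J$. Then some policy is $(4r,\delta)$-accurate for all $\psi$-environments and has budget*
$$C\,A_\psi\Big(1+\frac{\log J}{\log(1/\delta)}\Big)N.$$

*Proof (sketch).* We protect one event for each net point. Both the error and the overrun of the budget have probability polynomial in $\delta$, so we can afford $K^\beta\le1/\delta$ in Proposition 1. The full proof is in Appendix A.6.

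For example, let $\Theta$ lie in the unit ball of $\mathbb R^d$, let $r>0$, and let every $\mu_i$ be $D$-Lipschitz. Then $\log J=O(d\log(3+DN+1/r))$, and the sub-Gaussian price is at most
$$C\sqrt{\log(2d)+\log\log(3+DN+1/r)}.$$
No derivative, convexity or rank condition is used. In particular, this covers ReLU networks with bounded inputs, weights and outputs.

Taking $r=0$ recovers testing. Let $N_G$ and $N_\psi$ be the smallest budgets of $\delta$-PAC policies for the two classes of environments.

**Corollary 2 (Price at Fixed Budget).** *For every $\psi$, every $J\ge16$ and every $\delta\le\min\{1/8,1/\log J\}$,*
$$\sup_{\mu:\,|\Theta|\le J}\frac{N_\psi(\mu,\delta)}{N_G(\mu,\delta)}=\Theta\Big(A_\psi\Big(1+\frac{\log J}{\log(1/\delta)}\Big)\Big),$$
*with universal constants.*

## 4 Conclusions, Limitations, & Future Work

In active testing, designing for Gaussian noise is enough to handle all sub-Gaussian noise at a factor $\sqrt{\log\log J}$, and this factor is unavoidable. For other tails the price is the level at which clipping leaves a bias of about $1/\log J$.

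Our results concern sample size. Algorithm 1 uses the conditional probabilities $V_s(k)$, and we do not claim that it is computationally efficient. The constants are large. We assume bounded means and independent repetitions of each action.

Two questions remain. For polynomial tails, Corollary 1 leaves a gap of $(\log\log J)^{1/(p-1)}$. Also, the smallest tables in Theorem 2 have $\exp(O(\log^3J))$ actions, and we have not determined the price as a joint function of $n$ and $J$.

## A Appendix

### A.1 Probability Tools

**Lemma 1 (Nacu and Peres, 2005, Theorem 2 and Proposition 21).** *Let $I\subset(0,1)$ be a closed interval and $f:I\to(0,1)$ be real analytic. There is an algorithm that reads independent Bernoulli$(p)$ bits and outputs a Bernoulli$(f(p))$ bit, for every $p\in I$. The number of bits read has an exponential tail, uniformly in $p\in I$.*

We say that a nonnegative cost $X$ *has scale $a$* if $\mathbb Ee^{X/a}\le2$. This implies $\mathbb EX\le a$. If each of $X_1,\dots,X_H$ has scale $a$ conditionally on the past, Markov's inequality gives
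$$\mathbb P\Big(\sum_sX_s>a(H+x)\Big)\le e^{-x}.\tag{3}$$

Suppose a procedure makes a random number of trials, each of scale $a$, and this number has a universal exponential tail. Then the total cost has scale $Ca$. Indeed, for an integer $x$, a cost above $2ax$ requires either more than $x$ trials or a cost above $2ax$ in the first $x$ trials. Both events have exponentially small probability.

We also use the inequalities of Hoeffding and Pinsker, and the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### A.2 Simulation Lemmas

**Lemma 2 (Gaussians from coins).** *There is a procedure that, given independent coins with unknown bias $\mu/12$, returns an exact $N(\mu,1)$ variable. Its number of tosses has scale $C_1$, a universal constant with $C_1\ge1$.*

*Proof.* Write $m=\mu/12$. In one trial, draw $y\sim N(0,2)$. For two coins $B,B'$ put
$$h=(y/2-B)^2+(1+BB')/2.$$
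Then $0\le h\le\bar h:=(|y|/2+1)^2+1$, and
$$\mathbb E[h\mid y]=y^2/4-my+m^2/2+3/2.$$
Toss a Poisson$(\bar h)$ number of pairs, mark each with probability $h/\bar h$, and accept $y$ if none is marked. By Poisson thinning, the acceptance probability given $y$ is $e^{-\mathbb E[h\mid y]}$.

An accepted $y$ therefore has density proportional to $e^{-(y-m)^2/2}$, and each trial succeeds with probability $e^{-3/2}/\sqrt2$. The cost of a trial has universal scale, because $\bar h$ has a finite exponential moment near zero. Repeat until $144$ values have been accepted, and return their sum divided by $12$. ∎

**Lemma 3 (Coins from observations).** *In a $\psi$-environment, $|b_i|\le\beta$, and the average of $Y-\bar Y$ over $\lceil A\rceil$ samples has variance at most $\beta$. For every $u\in[-1,1]$, a coin with bias $(\mu_i(\theta^*)-b_i+u)/12$ can be made without knowing $\nu_i$ or $\theta^*$, at a sample cost of scale $CA$.*

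*Proof.* Let $X=|Y-\mathbb EY|$. Since $|\mathbb EY|\le1\le A$, we have $|Y-\bar Y|\le X\mathbf 1\{X>A\}$. For $x>A$, Assumption 1 gives $x^2\le A^2\psi(x)/\psi(A)$, and also $x\le x^2/A$. Hence
$$\mathbb E(Y-\bar Y)^2\le A\beta,\qquad|b_i|\le\beta.$$
This proves the first two claims.

Let $m_+$ and $m_-$ be the means of the positive and negative parts $\bar Y_+$ and $\bar Y_-$. Since $x\le1+\psi(x)$, both lie in $[0,3]$.

Take a Poisson$(2A)$ number of samples and mark each with probability $\bar Y_+/(2A)$. No sample is marked with probability $e^{-m_+}$. Intersecting this event with an independent event of probability $1/e$ gives a Bernoulli$(p)$ bit with
$$p=e^{-1-m_+}\in[e^{-4},e^{-1}],$$
at a cost of scale $CA$.

Apply Lemma 1 on this fixed interval to $f(p)=\frac12+\frac18(-\log p-1)$. This gives a coin with bias $m_+/4$, again at a cost of scale $CA$. In the same way, and changing sign, we obtain a coin with bias $-m_-/4$. Choose uniformly among these two procedures and a coin with known bias $u/4$. The resulting bias is $(m_+-m_-+u)/12$, and $m_+-m_-=\mu_i(\theta^*)-b_i$. ∎

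### A.3 Proof of Proposition 1

**Step 1 (Definitions).** Let $\mathbb E_s$ denote expectation given the seed of $\pi_0$ and everything before step $s$ of Algorithm 1. Put
$$v_s=u_s-b_{I_s},\qquad\hat v_s=u_s-\hat b_s.$$
By Lemma 3, $\mathbb E_s\hat v_s=v_s$ and $\mathbb E_s\hat v_s^2\le4\beta^2+\beta\le5\beta$. The variables $\hat v_s$ and $B_s$ are conditionally independent, since they use separate samples.

Abbreviate $g=g_s(k)$ and $Z=Z_s(k)$. As $\phi(x)\le1+x+x^2/2$,
$$\mathbb E_s\,\phi(\pm\lambda g\hat v_s)\le Z\pm\lambda gv_s.\tag{4}$$

**Step 2 (Total weight).** By (4),
$$\mathbb E_s\sum_kW_s(k)\le\sum_kW_{s-1}(k)+\lambda v_s\sum_k\frac{W_{s-1}(k)g_s(k)}{Z_s(k)}.$$
If the last sum is positive, then $v_s=-\beta-b_{I_s}\le0$. Otherwise $v_s=\beta-b_{I_s}\ge0$. In both cases the last term is nonpositive. Hence
$$\mathbb EW_H(k)\le K.\tag{5}$$

**Step 3 (Inverse weight).** Fix $k$ as in the statement and omit it from the notation. Since $1/\phi(x)=\phi(-x)$, (4) gives
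$$\mathbb E_s[W_{s-1}/W_s]\le Z(Z-\lambda gv_s)\le\exp(5\lambda^2\beta g^2-\lambda gv_s).$$
We have $\beta\le1$ and $\lambda\beta=1/24$. By Jensen's inequality and $5/576\le1/100$,
$$\mathbb E_s[W_s^{-\beta}]\le W_{s-1}^{-\beta}\exp\Big(\frac{g^2}{100}-\frac{gv_s}{24}\Big).\tag{6}$$

**Step 4 (Conditional probability of the event).** Let $x=g(B_s-\mu_{I_s}(\theta_k)/12)$ and $d_s=\mu_{I_s}(\theta^*)-\mu_{I_s}(\theta_k)$. The right side of (2) is nonnegative for both values of $B_s$, so $|g|\le12/11$ and $-1\le x\le2$. On this interval,
$$\sqrt{1+x}=1+\frac x2-\frac{x^2}{2(1+\sqrt{1+x})^2}\le1+\frac x2-\frac{x^2}{16}.$$
Also $\mathbb E_sx=g(v_s+d_s)/12$ and $x^2\ge(11/12)^2g^2$. Therefore
$$\mathbb E_s\sqrt{V_s}\le\sqrt{V_{s-1}}\exp\Big(\frac{g(v_s+d_s)}{24}-\frac{g^2}{20}\Big).\tag{7}$$

**Step 5 (Cancellation).** By conditional independence we may multiply (6) and (7). The terms in $v_s$ cancel, and the remaining exponent is
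$$\frac{gd_s}{24}-\frac{g^2}{25}\le\frac{25d_s^2}{2304}\le\frac{\zeta^2}{90}.$$
Now $V_H=\mathbf 1_{E_k}$, and averaging over the seed gives $\mathbb E\sqrt{V_0}\le\mathbb P^0_{\theta_k}(E_k)^{1/2}$. Iterating over $s$,
$$\mathbb E[\mathbf 1_{E_k}W_H^{-\beta}]\le e^{H\zeta^2/90}\,\mathbb P^0_{\theta_k}(E_k)^{1/2}.$$
Finally, Hölder's inequality and (5) give
$$\mathbb P(E_k)^2\le\mathbb P(E_k)^{1+\beta}\le\mathbb E[\mathbf 1_{E_k}W_H^{-\beta}]\,(\mathbb EW_H)^\beta\le K^\beta e^{H\zeta^2/90}\,\mathbb P^0_{\theta_k}(E_k)^{1/2}.$$
Taking square roots proves the claim. ∎

### A.4 Proof of Theorem 1

**Step 1 (Definitions).** The probability $p_0$ that $\pi$ stops without sampling is the same under all hypotheses, and some hypothesis has error at least $p_0/2$. Thus $T(\theta)\ge3/4$ for all $\theta$.

Let $\Theta_\ell$ contain the hypotheses for which $\ell$ is the least nonnegative integer with $2^\ell\ge16C_1T(\theta)$. For these hypotheses, $2^\ell\le32C_1T(\theta)$.

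For $0\le\ell\le j$, define a coin policy $\pi_{j,\ell}$ as follows. Using Lemma 2, make $M=48(j-\ell+1)$ independent runs of $\pi$, and abort any run that needs more than $2^\ell$ tosses. Declare $\theta$ if $\theta\in\Theta_\ell$ and more than half of the $M$ runs return it. Otherwise declare nothing.

**Step 2 (The policy).** Set $A=A_\psi(\log_2(2J))$. In epoch $j=0,1,\dots$, apply Algorithm 1 with fresh samples and randomness to each of $\pi_{j,0},\dots,\pi_{j,j}$. Stop at the first declaration.

Each application protects two events for every $\theta$: that a hypothesis other than $\theta$ is declared, and that $\theta$ is not declared. Then $K=2J$ and $K^\beta=2$. By Proposition 1 with $\zeta=0$, both events for $\theta^*$ satisfy
$$\mathbb P(E)\le2\,\mathbb P^0_{\theta^*}(E)^{1/4}.\tag{8}$$

**Step 3 (Correctness).** Let $\delta_\ell$ be the Gaussian probability under $\theta^*$ that $\pi$ returns an element of $\Theta_\ell\setminus\{\theta^*\}$. Then $\sum_\ell\delta_\ell\le\delta\le1/8$.

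Under $\mathbb P^0_{\theta^*}$, the policy $\pi_{j,\ell}$ declares wrongly with probability at most $2^M\delta_\ell^{M/2}\le\delta_\ell^{M/6}$. By (8), the total error is at most
$$\sum_\ell\sum_{j\ge\ell}2\delta_\ell^{2(j-\ell+1)}\le\sum_\ell\delta_\ell\le\delta.$$

**Step 4 (Sample size).** Let $\theta^*\in\Theta_\ell$. Under $\mathbb P^0_{\theta^*}$, an untruncated run uses at most $C_1T(\theta^*)$ tosses on average. A run within $\pi_{j,\ell}$ thus fails to return $\theta^*$ with probability at most $1/8+1/16$. So $\pi_{j,\ell}$ fails to declare $\theta^*$ with probability at most $2^M(3/16)^{M/2}=(3/4)^{M/2}$.

By (8), an epoch $j\ge\ell$ ends without a declaration with probability at most
$$2(3/4)^{6(j-\ell+1)}\le2\cdot5^{-(j-\ell+1)}.$$
Epoch $j$ makes at most $\sum_{\ell'\le j}48(j-\ell'+1)2^{\ell'}\le192\cdot2^j$ tosses. By Lemma 3, each step costs at most $CA$ samples in conditional expectation. Hence
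$$\mathbb E[\tau]\le CA\Big(2^{\ell+1}+\sum_{j>\ell}2^j5^{-(j-\ell)}\Big)=O\big(A\,T(\theta^*)\big).\qquad∎$$

### A.5 Proof of Theorem 2

**Step 1 (The table).** Put
$$A=A_\psi(R),\quad\kappa=512\log(L/\delta),\quad\gamma=\sqrt{\kappa/N},\quad\eta=\sqrt{2L\log(2L/\delta)/N},$$
$$q=\frac1{2\psi(A)}=\frac1{2AR},\qquad\varepsilon=4\gamma R,\qquad t=\lfloor2^{-16}AN\rfloor.$$
We have $A\le R\le L$, $\log(L/\delta)\le L$ and $N\ge L^3$. So $\gamma$, $\eta$ and $\varepsilon$ are $O(L^{-1/2})$, and we may assume that each is at most $1/4$. Every requirement below that $L$ be large is uniform in $\psi$, $\delta$ and $N$.

Let $\Theta=\{\pm1\}^L$. Each $\theta$ has a codeword $\xi(\theta)\in\{\pm1\}^N$, chosen in Step 4. For $a,x\in\{\pm1\}^N$ put
$$G_a(x)=\mathbf 1\{\langle a,x\rangle\ge\gamma N/4\}.$$
There are three kinds of action.

| Action | Index | Mean under $\theta$ |
|---|---|---|
| Probe | $i\in[N]$ | $\gamma\,\xi_i(\theta)$ |
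| Reader | $(a,j)\in\{\pm1\}^N\times[L]$ | $\eta\,\theta_j\,G_a(\xi(\theta))$ |
| Verifier | $\theta'\in\Theta$ | $\frac14\mathbf 1\{\theta=\theta'\}$ |

**Step 2 (Gaussian policies).** Sample each probe once, and let $a$ be the vector of signs. The variables $a_i\xi_i(\theta^*)$ are independent coins with bias $2\Phi(\gamma)-1\ge\gamma/2$, where $\Phi$ is the standard normal distribution function. By Hoeffding's inequality, $G_a(\xi(\theta^*))=1$ except with probability $e^{-\kappa/32}\le\delta/2$.

For each $j$, sample reader $(a,j)$ exactly $\lceil N/L\rceil$ times and estimate $\theta_j^*$ by the sign of the sum. If $G_a(\xi(\theta^*))=1$, each sign is wrong with probability at most $e^{-\eta^2N/(2L)}=\delta/(2L)$. At most $3N$ samples are used, which proves (a).

For (b), run this policy and then sample the verifier of its answer $\lceil128\log(2/\delta')\rceil$ times. Accept if the average exceeds $1/8$, and otherwise start again. Each verification errs with probability at most $\delta'/2$, and each attempt stops with probability at least $1/2$. The error is therefore at most $\delta'$, and the expected cost is $O(N)$.

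**Step 3 (The noise).** Readers and verifiers return values in $\{\pm1/2\}$ with the prescribed means. Probe $i$ returns $0$ with probability $1-q$, and
$$\mathbb P(Y=\pm A/2)=\frac q2\big(1\pm\varepsilon\xi_i(\theta)\big).$$
Its mean is $Aq\varepsilon\xi_i(\theta)/2=\gamma\xi_i(\theta)$, and
$$\mathbb E\,\psi(|Y-\mathbb EY|)\le q\psi(A)+\psi(\gamma)\le\tfrac12+\gamma^2\le1.$$
For the other actions, $|Y-\mathbb EY|\le1$. So these are $\psi$-environments.

Fix a policy, stop it after at most $t$ samples, and draw $\theta$ uniformly. We compare three joint laws of $\theta$, the seed and the transcript:

- $P$ is the law just defined.
- $P'$ is the same, except that readers and verifiers return $\pm1/2$ with equal probabilities.
- $Q$ is $P'$ with $\varepsilon$ replaced by $0$.

Under $Q$ the transcript is independent of $\theta$. Let $n_i^+$ and $n_i^-$ count the positive and negative outcomes of probe $i$. Then $dP'/dQ=\Lambda(\xi(\theta))$, where
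$$\Lambda(x)=\prod_{i=1}^N(1+\varepsilon x_i)^{n_i^+}(1-\varepsilon x_i)^{n_i^-}.$$
Under $Q$, the factor contributed by one probe has conditional mean $1$ and conditional second moment $1+q\varepsilon^2$. Moreover,
$$tq\varepsilon^2=8t\gamma^2R/A\le2^{-13}\kappa R=L/16.$$
Thus, for every $x\in\{\pm1\}^N$,
$$\mathbb E_Q\Lambda(x)=1,\qquad\mathbb E_Q\Lambda(x)^2\le e^{L/16}\le2^{L/8}.\tag{9}$$
By Cauchy–Schwarz, every guess $\tilde\theta$ computed from the seed and transcript satisfies
$$P'(\tilde\theta=\theta)\le\sqrt{2^{L/8}\,2^{-L}}=2^{-7L/16}.\tag{10}$$

**Step 4 (The codewords).** Let $U=2^{L/4}$, and let $\mathbb E_x$ average over uniform $x\in\{\pm1\}^N$. We choose the codewords so that, for every key $a$ and all counts $0\le n_i^\pm\le t$,
$$2^{-L}\sum_\theta\min\{\Lambda(\xi(\theta)),U\}\,G_a(\xi(\theta))\le\mathbb E_x[\Lambda(x)G_a(x)]+2^{-L/10}.\tag{11}$$
For independent uniform codewords, Hoeffding's inequality bounds the failure probability of one such inequality by $\exp(-2^{1+3L/10})$. There are at most $2^N(t+1)^{2N}\le e^{3NL}$ of them. Since $N\le2^{L/4}$, a valid choice exists for large $L$. It does not depend on the policy.

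**Step 5 (No key is found).** Let $S=\sum_i(n_i^++n_i^-)$. Under $P'$, this is stochastically dominated by a Binomial$(t,q)$ variable. Hence $P'(S>2tq)\le e^{-tq/3}$, and $tq\ge2^{-18}L^2$ for large $L$.

Fix a transcript with $S\le2tq$. Under the distribution on $\{\pm1\}^N$ proportional to $\Lambda$, the coordinates are independent with means
$$\tanh\big((n_i^+-n_i^-)\operatorname{artanh}\varepsilon\big).$$
By subadditivity of $\tanh$ on $[0,\infty)$, the $i$th mean has absolute value at most $\varepsilon(n_i^++n_i^-)$. For every $a$, the mean of $\langle a,x\rangle$ is therefore at most
$$\varepsilon S\le2tq\varepsilon=4t\gamma/A\le\gamma N/8.$$
Hoeffding's inequality now gives
$$\mathbb E_x[\Lambda(x)G_a(x)]\le e^{-\kappa/128}\,\mathbb E_x\Lambda(x)\le L^{-4}\,\mathbb E_x\Lambda(x).\tag{12}$$

Let $\tilde a$ be any key computed from the seed and transcript. On $\{S\le2tq\}$, change measure to $Q$ and use $\Lambda\le\min\{\Lambda,U\}+\Lambda^2/U$. By (9), (11) and (12), for large $L$,
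$$P'\big(G_{\tilde a}(\xi(\theta))=1\big)\le e^{-tq/3}+L^{-4}+2^{-L/10}+2^{-L/8}\le2L^{-4}.\tag{13}$$

**Step 6 (Return to the true law).** The KL divergence from the fair law on $\{\pm1/2\}$ to the law with mean $v$ is $-\frac12\log(1-4v^2)$. This is at most $4v^2$ when $|v|\le1/4$.

Apply the chain rule. At each time, use (13) for the key of the chosen reader and (10) for the index of the chosen verifier. Since $t\eta^2\le L^2$ and $t\le L2^{L/4}$,
$$\mathrm{KL}(P'\|P)\le t\Big(4\eta^2\cdot2L^{-4}+\tfrac14\,2^{-7L/16}\Big)\le8L^{-2}+L2^{-3L/16}.$$
By Pinsker's inequality and (10), the $P$-probability of returning $\theta$ within $t$ samples is at most $1/4$ for large $L$. A $1/8$-PAC policy thus needs more than $t$ samples with probability at least $5/8$, averaged over $\theta$. Its expected sample size under some hypothesis is at least $\frac58(t+1)\ge2^{-17}AN$. ∎

### A.6 Proof of Theorem 3

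**Step 1 (Size of the budget).** If $\Theta$ has diameter at most $2r$, return any point. Otherwise, take two points more than $2r$ apart. Each Gaussian sample contributes KL divergence at most $2$ between them. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-2N}$, so
$$N\ge\tfrac16\log(1/\delta).\tag{14}$$

**Step 2 (The coin policy).** Using Lemma 2, make $48$ independent runs of the Gaussian policy. Return one of their outputs that is within $2r$ of more than half of the outputs. If there is none, return an arbitrary point.

Under $\mathbb P^0_\theta$, more than half of the outputs are within $r$ of $\theta$ except with probability $2^{48}\delta^{24}\le\delta^8$. When this holds, the returned point is within $3r$ of $\theta$.

By (3) and (14), there is a universal integer $C_2$ such that more than $H=C_2N$ tosses are needed with probability at most $\delta^8$. Truncate at $H$ tosses, returning an arbitrary point if necessary. The events $E_k=\{\rho(\hat\theta,\theta_k)>3r\}$ then satisfy $\mathbb P^0_{\theta_k}(E_k)\le2\delta^8$.

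**Step 3 (Steering).** Set $c_1=C_2^{-1/2}$ and $A=A_\psi(1+\log J/\log(1/\delta))$, so that $J^\beta\le1/\delta$. Apply Algorithm 1 to the $J$ pairs $(\theta_k,E_k)$. For the net point $\theta_k$ assigned to $\theta^*$, Proposition 1 gives
$$\mathbb P(E_k)\le\delta^{-1/2}e^{1/180}(2\delta^8)^{1/4}\le\delta/2.$$
Outside $E_k$ we have $\rho(\hat\theta,\theta^*)\le4r$.

By Lemma 3, (3) and (14), more than $CAN$ real samples are needed with probability at most $\delta/2$. Truncating there proves the theorem. ∎

### A.7 Proofs of the Corollaries

Both prices are always at least a universal constant. To see this, take one action with means $\pm1/4$. A Gaussian policy needs budget $O(\log(1/\delta))$. With observations in $\{\pm1/2\}$, the KL divergence per sample is bounded. The chain rule and the Bretagnolle–Huber inequality then force an expected sample size $\Omega(\log(1/\delta))$. By (1), this proves the lower bounds whenever the argument of $A_\psi$ is bounded.

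In the remaining cases put $L=\lfloor\log_2J\rfloor$.

*Corollary 1.* The upper bound follows from Theorem 1 and (1). For the lower bound, apply Theorem 2 with confidence parameter $1/8$ and $N=\lfloor2^{L/4}\rfloor$. For large $J$ we have $N\ge J^{1/5}$, so part (b) covers the stated range of $\delta$. Part (c) and (1) give the claim.

For the last statement take $\psi(x)=x^2e^{x^2-1}$, for which $A_\psi(R)=\Theta(\sqrt{\log(eR)})$. The usual definitions of a sub-Gaussian variable agree up to scale. Hence there is a universal $c_0\in(0,1]$ such that, for centered $X$:

- if $X$ is $1$-sub-Gaussian, then $\mathbb E\,\psi(c_0|X|)\le1$;
- if $\mathbb E\,\psi(|X|)\le1$, then $c_0X$ is $1$-sub-Gaussian.

A Gaussian policy for a table $\mu$ can be run on the table $c_0\mu$ with $\lceil c_0^{-2}\rceil$ times as many samples, by averaging, rescaling and adding noise. Multiplying the observations by $c_0$ thus transfers the upper bound to $1$-sub-Gaussian laws. Multiplying the hard instance by $c_0$ transfers the lower bound.

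*Corollary 2.* The upper bound is Theorem 3 with the discrete metric, $r=0$, and $\Theta$ as its own net. For the lower bound, the assumption on $\delta$ gives $\log(L/\delta)\le3\log(1/\delta)$. Parts (a) and (c) of Theorem 2, with $N=L^3$, and (1) give the claim. ∎
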